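\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}

\title{Consistency and Limit Laws for Pareto Smoothed\\
Importance Sampling with an Estimated Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pareto smoothed importance sampling (PSIS) replaces the largest importance
ratios by quantiles of a fitted generalized Pareto distribution. Its
convergence theorem covers an idealized version with known parameters and
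leaves asymptotic normality open. We analyze the algorithm that is actually
run, including the Zhang--Stephens fit and the cap at the largest ratio. Under
the von Mises condition with tail index $k\in(0,1)$, it converges almost surely
for every integrand in $L^q$ of the target, $q>1$. It also converges in $L^q$ if
the distribution function of the ratios is H\"older continuous. We then derive
its limit laws without any second-order tail condition. For $k<1/2$ and bounded
integrands the limit is normal. For $k>1/2$ we obtain explicit limits that are
in general not normal, so the open question has a negative answer. For nearly
Pareto tails we also find the exact asymptotic bias and mean squared error.
\end{abstract}

\section{Introduction}

Importance sampling estimates an expectation $I_h=\int h(\theta)p(\theta)\,d\theta$
from draws $\theta_1,\dots,\theta_S$ of a proposal $g$ whose support contains
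that of $p$. Each value $h_s=h(\theta_s)$ is weighted by the ratio
$r_s=p(\theta_s)/g(\theta_s)$. A few ratios can dominate the sum, and a standard
remedy is to replace the $r_s$ by tamer weights $w_s$. The ordinary and
self-normalized estimates are then
\[
\hat I_h=\frac1S\sum_{s=1}^S w_sh_s,\qquad \tilde I_h=\hat I_h/\hat I_1 .
\]
\citet{Ionides} truncates the ratios. \citet{PSIS} replace the largest ones by
quantiles of a generalized Pareto distribution, and their method, PSIS, is now
widely used in Bayesian computation.

Theorem~1 of \citet{PSIS} states that $\hat I_h$ converges in $L^1$ with
vanishing variance. It assumes independent draws, absolutely continuous ratios,
$h\in L^2(p)$, and \emph{known} Pareto shape and scale. In practice both
parameters are estimated from the ratios being smoothed, and the smoothed values
are capped at the largest ratio. Neither step is covered by the theorem. The
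same authors expect the error to be asymptotically normal, even when the ratios
have infinite variance, and pose this as an open question in their Section~4.2.
We know of no published convergence theorem or limit law for the full algorithm.

For the full algorithm, we
\begin{itemize}
\item prove almost sure and $L^q$ convergence for $h\in L^q(p)$ and any $q>1$,
the former also for Markov chain draws (Theorem~\ref{thm:cons});
\item prove a central limit theorem when $rh$ has more than two moments
(Theorem~\ref{thm:clt});
\item find the limit laws for tail index $k\in(1/2,1)$
(Theorem~\ref{thm:limit}), and show that asymptotic normality fails in general
(Corollary~\ref{cor:normal});
\item compute, for nearly Pareto tails, the bias, the mean squared error, and the
limit of the error divided by its reported standard error
(Corollary~\ref{cor:rate}).
\end{itemize}
All of these rest on one fact: before capping, the smoothed weights are almost
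deterministic. The proofs are in the appendices.

\section{The Smoothed Weights and Their Population Counterpart}

We write $\E$ for expectation under the proposal, so that $\E r=1$. The ratios are
ordered as $r_{(1)}\ge\dots\ge r_{(S)}$, and $h_{(j)}$ and $w_{(j)}$ belong to the
draw of rank $j$. Convergence in distribution is written $\Rightarrow$.

\subsection{Fitting and Smoothing the Tail}

The algorithm uses a tail size $M$ and a grid size $m$. We allow any nonrandom
$M\asymp\sqrt S$ and $m$ with $\sqrt M\le m\le M$ for large $S$. The usual choices
are $M=\lfloor\min(0.2S,3\sqrt S)\rfloor$ and $m=30+\lfloor\sqrt M\rfloor$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1} \citep[PSIS, with the fit of][]{ZS}.
\begin{enumerate}
\item Put $u=r_{(M+1)}$ and $x_j=r_{(j)}-u$ for $j\le M$. Let $x^*$ be the
$\lfloor M/4+1/2\rfloor$th smallest $x_j$, and let
$\kappa(b)=M^{-1}\sum_j\log(1+bx_j)$.
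\item Form the grid $b_i=-1/x_1+\bigl(\sqrt{m/(i-1/2)}-1\bigr)/(3x^*)$, $i\le m$.
Let $\hat b$ be its average under weights proportional to
$\{b_ie^{-\kappa(b_i)}/\kappa(b_i)\}^M$.
\item Put $\tilde k=\kappa(\hat b)$, $\hat\sigma=\tilde k/\hat b$ and
$\hat k=(M\tilde k+5)/(M+10)$.
\item Keep $w_{(j)}=r_{(j)}$ for $j>M$. For $j\le M$ put
\[
\tilde w_j=u+\frac{\hat\sigma}{\hat k}
\Bigl\{\Bigl(\frac M{j-1/2}\Bigr)^{\hat k}-1\Bigr\},
\qquad w_{(j)}=\min(\tilde w_j,r_{(1)}).
\]
\end{enumerate}
\end{minipage}}
\end{center}
Quotients $0/0$ are defined by continuity. If $x^*=0$, we set $\hat k=\infty$ and
keep the raw ratios. The weights scale with the ratios, so $\tilde I_h$ can be
computed without normalizing $p$.

Our conditions on the distribution function $R$ of the ratios are as follows.
\begin{itemize}
\item[(A1)] $R$ is continuous, has a density $R'$ for large $x$, and
$xR'(x)/(1-R(x))\to1/k$ as $x\to\infty$, where $0<k<1$.
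\item[(A2)] For some $C,\gamma>0$, $R(x+y)-R(x)\le Cy^\gamma$ for all $x$ and all $y>0$.
\end{itemize}
Condition (A1) is the von Mises condition, which also appears in Appendix~C of
\citet{PSIS}. We use (A2) only for convergence of moments.

\subsection{The Smoothed Weights Are Almost Deterministic}

Assume (A1). Then $V_s=1-R(r_s)$ is uniform and $r_s=Q(V_s)$ almost surely, where
$Q(v)=R^{-1}(1-v)$. The function $\eta(v)=-d\log Q(v)/d\log v$ tends to $k$ as
$v\to0$. Put
\[
t=M/S,\qquad u_S=Q(t),\qquad a_S=Q(1/S).
\]
For a law $P$ on $[0,\infty)$, define
\[
\kappa_P(\beta)=\int\log\{1+\beta(e^z-1)\}\,P(dz),\qquad
L_P(\beta)=\log\frac{\beta}{\kappa_P(\beta)}-\kappa_P(\beta).
\]
Up to a constant, $L_P$ is the generalized Pareto profile log likelihood of
$e^z-1$. Let $P_S$ be the law of $\log\{Q(tU)/Q(t)\}$ for uniform $U$. Let
$\beta_S$ maximize $L_{P_S}$ on $[1/2,2]$, and put $k_S=\kappa_{P_S}(\beta_S)$. By
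Lemma~\ref{lem:pop}, the maximizer is unique for large $S$ and
$(\beta_S,k_S)\to(1,k)$.

The population version of smoothing replaces $Q$ by
\[
f_S(v)=\begin{cases}u_S\bigl[1+\{(t/v)^{k_S}-1\}/\beta_S\bigr],&v\le t,\\
Q(v),&v>t.\end{cases}
\]
Lemma~\ref{lem:fit} shows that every $\tilde w_j$ equals the nonrandom number
$d_j=f_S((j-1/2)/S)$, up to a relative error of order nearly $M^{-1/2}$.
Our limit laws involve three nonrandom quantities,
\[
I_{h,S}=\E\{f_S(V_1)h_1\},\qquad A_S=u_SM^{k_S}/\beta_S,\qquad \lambda_S=A_S/a_S .
\]
The first is the centering. The second is the size of the largest weight before
capping. The third compares that size with the size of the cap, so it measures
how strongly the cap acts. We have $A_S=S^{k+o(1)}$ and $\lambda_S=S^{o(1)}$.

\section{Convergence of the Full Algorithm}

By a \emph{chain with a spectral gap} we mean a stationary Markov chain with
invariant density $g$ whose transition operator has norm less than one on the
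mean-zero functions of $L^2(g)$. Independent draws are a special case.

\subsection{Consistency}

\begin{theorem}\label{thm:cons}
Assume (A1), and let $h\in L^q(p)$ for some $q>1$.
\begin{enumerate}
\item[(a)] For a chain with a spectral gap, $\hat I_h\to I_h$ and
$\tilde I_h\to I_h$ almost surely.
\item[(b)] For independent draws satisfying (A2), $\E|\hat I_h-I_h|^q\to0$.
\end{enumerate}
\end{theorem}

The case $q=2$ of (b) is the conclusion of Theorem~1 of \citet{PSIS}, now with
estimated parameters. For bounded $h$, all moments of the error vanish, although
the ratios have no moments beyond order $1/k$.

The statement in \citet{PSIS} has no tail condition. Example~\ref{ex:gap} shows
that one is needed for unbounded $h$, even with fixed parameters. For bounded $h$,
the diagnostic $\hat k$ can take the place of a tail condition.

\begin{proposition}\label{prop:free}
Let the draws be stationary and ergodic, let $\mathrm{KL}(p\,\|\,g)<\infty$, and
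let $h$ be bounded. For every $k_0\in(0,1)$,
$(\hat I_h-I_h)\1\{\hat k\le k_0\}\to0$ almost surely.
\end{proposition}

\subsection{A Normal Limit When the Variance Is Finite}

\begin{theorem}\label{thm:clt}
Assume (A1) and $\E|rh|^{2+\delta}<\infty$ for some $\delta>0$. For a chain with a
spectral gap, $I_{h,S}\to I_h$ and
\[
\hat I_h-I_{h,S}=\frac1S\sum_{s=1}^S(r_sh_s-I_h)+o_p(S^{-1/2}).
\]
In particular, for independent draws,
$\sqrt S(\hat I_h-I_{h,S})\Rightarrow\mathcal N(0,\Var(rh))$.
\end{theorem}

In this regime, smoothing is to first order a nonrandom shift of plain importance
sampling.

\subsection{The Limit Laws When $k>1/2$}

Now the draws of the highest ranks dominate, and we need to know how $h$ behaves
on them.
\begin{itemize}
\item[(A3)] $h\in L^2(p)$. As $x\to\infty$, the conditional law of $h$ given $r=x$
converges, together with its second moment, to the law of a square integrable
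variable $H$.
\end{itemize}
For the normalizing constant, $H=1$. In leave-one-out cross-validation,
$h\propto1/r$ and $H=0$. Let $\mu=\E H$, let $H_1,H_2,\dots$ be independent copies
of $H$, and let $\Gamma$ be an independent standard exponential variable. For
$\lambda\in[0,\infty)$, with $1/0=\infty$, define
\begin{align*}
\omega_j&=\min\{(j-\tfrac12)^{-k},\ \lambda^{-1}\Gamma^{-k}\},\\
D&=\zeta(k,\tfrac12)-\sum_{j\ge1}\{(j-\tfrac12)^{-k}-\omega_j\},\\
Z_\lambda(H)&=\sum_{j\ge1}\omega_j(H_j-\mu)+\mu D .
\end{align*}
The sum in $D$ has finitely many nonzero terms, and the last series converges in
$L^2$. The constant is a value of the Hurwitz zeta function,
\begin{equation}\label{eq:zeta}
\zeta(k,\tfrac12)=\sum_{j\ge1}\Bigl\{(j-\tfrac12)^{-k}-\int_{j-1}^jx^{-k}dx\Bigr\}
=(2^k-1)\zeta(k)<0 .
\end{equation}

\begin{theorem}\label{thm:limit}
Let the draws be independent, and assume (A1) with $k\in(1/2,1)$ and (A3). Then
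$I_{h,S}\to I_h$. Consider any sequence of sample sizes along which
$\lambda_S\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\lambda<\infty$, then
\[
\frac S{A_S}(\hat I_h-I_{h,S})\Rightarrow Z_\lambda(H).
\]
Under (A2), the first two moments converge too.
\item[(b)] If $\lambda=\infty$, then
\[
\frac S{a_S\lambda_S^{1/k_S}}(\hat I_h-I_{h,S})\Rightarrow
-\mu\,\frac k{1-k}\,\Gamma^{1-k}.
\]
\end{enumerate}
\end{theorem}

The same distributional limits hold for $\tilde I_h-I_{h,S}/I_{1,S}$, with $H-I_h$
in place of $H$. This follows from Slutsky's theorem and the identity
\[
\tilde I_h-\frac{I_{h,S}}{I_{1,S}}
=\frac1{\hat I_1}\Bigl\{(\hat I_h-I_{h,S})
-\frac{I_{h,S}}{I_{1,S}}(\hat I_1-I_{1,S})\Bigr\}.
\]
When $k<1/2$, Theorem~\ref{thm:clt} transfers in the same way, with $h-I_h$ in
place of $h$.

Call an estimator \emph{asymptotically normal} if some nonrandom centering and
scaling give it a standard normal limit.

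\begin{corollary}\label{cor:normal}
Let the draws be independent, and assume (A1) with $k\in(1/2,1)$.
\begin{enumerate}
\item[(a)] Assume (A3) with $H$ bounded and nonconstant. If $\mu\ne0$ or
$\lambda_S\not\to\infty$, then $\hat I_h$ is not asymptotically normal.
\item[(b)] If $\hat I_1$ is asymptotically normal, then $\lambda_S\to0$. The
converse holds when $m/\sqrt M\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Exact Bias, Mean Squared Error, and Studentized Error}

For nearly Pareto tails we can center at the true value. The Monte Carlo standard
error recommended by \citet{PSIS} is
$\mathrm{MCSE}=\{\sum_sw_s^2(h_s-\tilde I_h)^2\}^{1/2}/\sum_sw_s$.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:limit}, suppose that $\eta(v)=k+O(v^\rho)$ with $\rho>1-k$, and
let $K=\lim_{v\to0}v^kQ(v)$. Then $\lambda=1$ and
$S^{1-k}(\hat I_h-I_h)\Rightarrow KZ_1(H)$. Under (A2),
\begin{align*}
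S^{1-k}(\E\hat I_h-I_h)&\to K\mu\E D,\\
S^{2-2k}\E(\hat I_h-I_h)^2&\to K^2\Bigl\{\Var(H)\E\sum_j\omega_j^2+\mu^2\E D^2\Bigr\}.
\end{align*}
With or without (A2), if $\Pr(H\ne I_h)>0$, then
\begin{equation}\label{eq:stud}
\frac{\tilde I_h-I_h}{\mathrm{MCSE}}\Rightarrow
\frac{Z_1(H-I_h)}{\{\sum_j\omega_j^2(H_j-I_h)^2\}^{1/2}} .
\end{equation}
\end{corollary}

The hypothesis holds with $\rho=1/2$ if $xR'(x)/(1-R(x))=k^{-1}+O(1/x)$. Under that
condition, Appendix~C of \citet{PSIS} states an $S^{-1/2}$ rate for the idealized
estimator. Corollary~\ref{cor:rate} shows that the algorithm does not have this
rate when $k>1/2$. It confirms instead the rate $S^{k-1}$ suggested by their
truncated Pareto heuristic, and supplies the constant.

\section{Examples}

\begin{example}[Exponential target and proposal]
Let the target have rate $1$ and the proposal rate $3$, as in Example~1 of
\citet{PSIS}. Then $Q(v)=v^{-2/3}/3$, and $S^{1/3}(\hat I_1-1)\Rightarrow D/3$. The
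limit never exceeds $\zeta(2/3,1/2)/3\approx-0.479$. It equals this value exactly
when $\Gamma\le1/2$, so it has an atom of mass $1-e^{-1/2}\approx0.39$.
\end{example}

\begin{example}[Leave-one-out cross-validation]
Let $h\propto1/r$ be the likelihood of the omitted observation, and assume the
conditions of Corollary~\ref{cor:rate}. Then
$S^{1-k}(\tilde I_h-I_h)\Rightarrow KI_h|D|$. Thus PSIS overestimates the predictive
density with probability tending to one. The limit in \eqref{eq:stud} is at least
$|\zeta(k,1/2)|/\zeta(2k,1/2)^{1/2}$, which is about $0.77$ at $k=0.7$ and $2.28$ at
$k=0.85$. At the latter value, the coverage of
$\tilde I_h\pm1.96\,\mathrm{MCSE}$ tends to zero.
\end{example}

\begin{example}[Normal target and proposal]
Put $\varphi(x)=\log Q(e^{-x})$ and suppose $\varphi''(x)=o(1/x)$. Since $P_S$ is the
law of $\varphi(x_S+\Gamma)-\varphi(x_S)$ with $x_S=\log(S/M)$, Lemma~\ref{lem:pop}
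gives $k_S=\varphi'(x_S)+o(1/\log S)$. By Taylor's formula,
\[
\log\lambda_S=-\int_{x_S}^{\log S}(\log S-x)\varphi''(x)\,dx+o(1).
\]
Let $g$ be standard normal on $\mathbb R^n$, and let $p$ be normal with covariance
$(1-k)^{-1}$ times the identity. Then $\log r=k|\theta+b|^2/2+\text{const}$, where $b$
is proportional to the mean of $p$. With $\Lambda(y)=-\log\Pr(|\theta+b|>y)$, we have
$\varphi''(x)=k(\Lambda'-y\Lambda'')/(\Lambda')^3$ at $x=\Lambda(y)\sim y^2/2$.

If $b=0$, then $\Lambda'-y\Lambda''=-2(n-2)/y+O(y^{-3})$. Hence
$\lambda=(e/2)^{k(n/2-1)}$. If $n=1$ and $b\ne0$, then $\Lambda'-y\Lambda''\to-|b|$, and
$\lambda=\infty$. For $k>1/2$, the limit law of $\hat I_1$ has an atom in the first
case and is a reflected Weibull law in the second. The remaining regime,
$\lambda=0$, occurs for the tail $\varphi(x)=kx-\sqrt x$.
\end{example}

\begin{example}[A tail with gaps]\label{ex:gap}
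Consider the idealized estimator, with a fixed shape $k\in(1/2,1)$, scale equal to
the threshold, no cap, and $\sqrt S\le M\le3\sqrt S$. Let $g$ be uniform on $(0,1)$,
$S_n=4^{3^n}$ and $e_n=6S_n^{-1/2}$ for $n\ge1$. Let $p$ be proportional to the
function equal to $(2-\theta)S_n^{1/2}/n^2$ on $(e_{n+1},e_n]$ and to $2-\theta$ on
$(e_1,1)$. Put $h=S_n^{1/4}$ on $(e_{n+1},1/S_n]$ and $h=0$ elsewhere.

Then $R$ is absolutely continuous and $\int h^2p\le C\sum n^{-2}<\infty$. At $S=S_n$,
with probability tending to $1-e^{-1}$, the threshold is of order $S^{1/2}/n^2$ and
$h_{(1)}=S^{1/4}$. The top draw alone then contributes order
$S^{k/2-1/4}/n^2\to\infty$, so the estimator is inconsistent.
\end{example}

\section{Discussion}

Estimating the tail does not harm the consistency of PSIS. When the variance of
the ratios is infinite, however, smoothing does not spread the error evenly over
the draws. In Theorem~\ref{thm:limit}(a), three effects remain:
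\begin{itemize}
\item the values of $h$ at the top few draws, which give the series in $H_j$;
\item the midpoint positions $j-1/2$, which give the constant $\zeta(k,1/2)$;
\item the cap, which brings back the randomness of the largest ratio through $\Gamma$.
\end{itemize}

\subsection{Related Work}

The series $Z_\lambda$ is a relative of the representation of stable laws by
\citet{LWZ}, and our truncation of the series follows their method. Here the
Poisson points of that representation become $j-1/2$, and only the first point
survives, through the cap.

Normal limits are known for Winsorized means \citep{Griffin}, and for estimators of
a mean that integrate a fitted tail \citep{Peng,Johansson}. The converse in
Corollary~\ref{cor:normal}(b) is a result of the latter kind. \citet{Smith} and
\citet{DFH} study maximum likelihood for the generalized Pareto approximation.
Lemma~\ref{lem:fit} instead treats the grid average, and its failure probability is
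small enough to control moments. Centering at a value that depends on the sample
size, to avoid second-order regular variation, is familiar for the Hill estimator
\citep{HR}.

Within importance sampling, \citet{Orenstein} analyzes adaptive Winsorization and
\citet{DJKW} analyze unbounded raw weights. \citet{YT} prove consistency for a
different estimator, which combines a Pareto tail with a regression of $h$ on $r$.
\citet{VB} develop error estimates for cross-validation and discuss its upward
bias on the log scale.

\subsection{Remaining Cases}

Our limit laws do not cover the boundary $k=1/2$ in general. For $k>1/2$ and outside
Theorem~\ref{thm:clt}, they require independent draws and exclude integrands that
grow with $r$. We have not found the finer limit when $\lambda=\infty$ and $\mu=0$.
Nor have we found the limit of $\hat I_1$ when $\lambda=0$ and $m\asymp\sqrt M$, where
the grid spacing is as large as the standard error of the fit.

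\appendix

\section{Analysis of the Tail Fit}

Throughout, $S$ is large, and $c,C$ are positive constants that do not depend on
$S$ or on the sample. We begin with a bound that needs no assumptions. Since
$\sqrt{m/(m-1/2)}\ge1+1/(4m)$, every $b\ge\min_ib_i$ satisfies
\begin{equation}\label{eq:grid}
b\ge-\frac1{x_1}+\frac1{12mx^*},\qquad
0<\frac{\kappa(b)}b\le2\log(12m)\,\bar x,\qquad\text{where }\bar x=\frac1M\sum_jx_j .
\end{equation}
Indeed, the first inequality gives $bx_j\ge-1+1/(12m)$, and $\log(1+y)/y$ is
decreasing.

For the rest of this appendix, assume (A1). Fix $v_0$ with $k/2\le\eta\le1$ on
$(0,v_0]$. Then
\begin{equation}\label{eq:Q}
(v'/v)^{k/2}\le Q(v)/Q(v')\le v'/v\qquad(v\le v'\le v_0).
\end{equation}
Also $Q(v)=v^{-k}S^{o(1)}$, uniformly on $[1/S,v_0]$.

\subsection{The Population Fit}

Let $\W$ be the Wasserstein distance of order one, and let $P^\alpha$ be the
exponential law with mean $\alpha$. Write $\kappa_0$ and $L_0$ for $\kappa_{P^k}$ and
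$L_{P^k}$. On a compact set of $\beta>0$, the function $\log\{1+\beta(e^z-1)\}$ and its
first two $\beta$-derivatives are uniformly Lipschitz in $z\ge0$. On such a set,
therefore,
\begin{equation}\label{eq:lip}
\|\kappa_P-\kappa_{P'}\|_{C^2}+\|L_P-L_{P'}\|_{C^2}\le C\,\W(P,P')
\end{equation}
for all $P,P'$ close enough to $P^k$.

\begin{lemma}\label{lem:pop}
The function $L_0$ has its unique maximum at $1$, and $L_0''\le-c$ on a compact
interval $\B\subset(1/2,2)$ centered at $1$. For large $S$, $\beta_S$ is unique and
$L_{P_S}'(\beta_S)=0$. Moreover $\W(P_S,P^k)\le\sup_{v\le t}|\eta(v)-k|\to0$, and
\[
|\beta_S-1|+|k_S-\alpha|\le C\,\W(P_S,P^\alpha)\qquad\text{for $\alpha$ near $k$.}
\]
\end{lemma}

\begin{proof}
Under $P^k$, the variable $e^z-1$ is generalized Pareto with shape $k$ and scale $k$.
The expected log density of the model with shape $\xi>0$ and scale $\xi/\beta$ is
$\log(\beta/\xi)-(1+1/\xi)\kappa_0(\beta)$. Its maximum over $\xi$ is $L_0(\beta)-1$. So
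Gibbs' inequality gives the first claim. Direct integration gives
\[
\kappa_{P^\alpha}(1)=\alpha,\qquad \kappa'_{P^\alpha}(1)=\frac\alpha{1+\alpha},\qquad
\kappa''_{P^\alpha}(1)=\frac{-2\alpha^2}{(1+\alpha)(1+2\alpha)} .
\]
Hence $L'_{P^\alpha}(1)=0$ and $L_0''(1)=-k^2/\{(1+k)^2(1+2k)\}<0$.

The bound on $\W(P_S,P^k)$ follows by coupling $\log\{Q(tU)/Q(t)\}$ with
$k\log(1/U)$. By \eqref{eq:lip}, the maximizers of $L_{P_S}$ on $[1/2,2]$ tend to $1$,
and $L_{P_S}''\le-c$ on $\B$. Thus $\beta_S$ is unique and
$|\beta_S-1|\le C|L_{P_S}'(1)|\le C\W(P_S,P^\alpha)$. Another use of \eqref{eq:lip}
bounds $k_S-\alpha$.
\end{proof}

For $v\le t$ we have $f_S(v)=A_S(Sv)^{-k_S}+u_S(1-1/\beta_S)$. It follows that,
uniformly in $v\le t$,
\begin{equation}\label{eq:f}
f_S(v)=(1+o(1))A_S(Sv)^{-k_S},\qquad\text{and so}\qquad \sum_{j\le M}d_j\le CMu_S .
\end{equation}

\subsection{The Sample Fit}

Fix $\eps\in(0,1/10)$ and put $\Delta=S^\eps M^{-1/2}$. Let $V_{(1)}\le V_{(2)}\le\cdots$
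be the ordered $V_s$, and let $N(x)=\#\{s:V_s\le x\}$. Define the event
\[
G=\bigl\{|SV_{(j)}-j|\le S^\eps\sqrt j\ \text{ for all }j\le2M\bigr\}
\cap\bigl\{V_{(1)}\ge e^{-S^\eps}\bigr\}.
\]
For a chain with a spectral gap, the Bernstein inequality of \citet{JSF}, applied to
indicators, states that
\[
\Pr(|N(x)-Sx|\ge y)\le2\exp\{-cy^2/(Sx+y)\},
\]
where $c$ depends only on the gap. Take $y=S^\eps\sqrt j$ and $Sx=j\pm y$ when
positive. A union bound gives
\begin{equation}\label{eq:G}
\Pr(G^c)\le e^{-cS^\eps}.
\end{equation}
For independent draws, \eqref{eq:G} also holds conditionally on one draw $\theta_s$
with $V_s\ge e^{-S^\eps}$, because one draw changes $N(x)$ by at most one.

\begin{lemma}\label{lem:fit}
Let $\hat\beta=u\hat b$. On $G$,
\[
|u/u_S-1|+|\hat\beta-\beta_S|+|\hat k-k_S|\le C\Delta,\qquad
\max_{j\le M}|\tilde w_j/d_j-1|\le C\Delta\log S .
\]
\end{lemma}

\begin{proof}
Let $y_j=x_j/u$ and $z_j=\log(1+y_j)$. Let $\hat P$ be the empirical law of the $z_j$,
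and write $\hat\kappa=\kappa_{\hat P}$ and $\hat L=L_{\hat P}$. The rescaled grid points
$ub_i$ have weights proportional to $\exp\{M\hat L(ub_i)\}$.

\emph{Step 1: the empirical law.} Couple $z_j$ with $\log\{Q(tU)/Q(t)\}$ on the event
$j-1<MU\le j$. By \eqref{eq:Q}, they differ by at most
\[
|\log\{SV_{(j)}/(MU)\}|+|\log(V_{(M+1)}/t)|.
\]
The second term is at most $C\Delta$, which also bounds $|u/u_S-1|$. The first is at
most $CS^\eps/\sqrt j$ when $j>4S^{2\eps}$. The remaining $j$ contribute at most
$CS^{3\eps}/M$ to its mean, since $|\log SV_{(j)}|\le CS^\eps$. Hence
$\W(\hat P,P_S)\le C\Delta$.

\emph{Step 2: the grid.} Uniformly on $G$, we have $y_1\to\infty$ and
$y^*=x^*/u\to(4/3)^k-1$. The rescaled grid consists of the values of
$x\mapsto-1/y_1+(x^{-1/2}-1)/(3y^*)$ at $x=(i-1/2)/m$. So it lies in $[-M,M]$, it
extends beyond $\B$ on both sides, and its spacings near $\B$ are of order $1/m$.

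\emph{Step 3: small and negative grid points.} As $\beta\downarrow0$,
\[
-\log\{\kappa_0(\beta)/\beta\}\to-\log k+\log(1-k)<-\log k-k=L_0(1).
\]
Fix $\beta_-<1/2$ with $-\log\{\kappa_0(\beta_-)/\beta_-\}<L_0(1)$. The function
$\hat\kappa(\beta)/\beta$ is decreasing. By \eqref{eq:grid}, every grid point
$\beta\le\beta_-$ therefore satisfies
\[
\hat L(\beta)\le-\log\{\hat\kappa(\beta_-)/\beta_-\}+2\log(12m)\,\bar x/x_1 .
\]
With $J=\lceil\sqrt M\rceil$, we get from \eqref{eq:Q} that
\[
\bar x/x_1\le J/M+r_{(J)}/r_{(1)}\le J/M+C(S^\eps/J)^{k/2}\le S^{-c}.
\]
Hence $\hat L(\beta)\le L_0(1)-c$.

\emph{Step 4: large grid points.} Let $\beta_+>2$. For $\beta_+\le\beta\le M$,
\[
\hat L(\beta)=-\log\hat\kappa(\beta)-\frac1M\sum_j\log(1/\beta+y_j)
\le-\log\hat\kappa(\beta_+)-\frac1M\sum_j\log(1/M+y_j).
\]
If $j\le M-4S^\eps\sqrt{M+1}$, then \eqref{eq:Q} gives $y_j\ge z_j\ge c(M+1-j)/M$. The
other indices contribute at most $C\Delta\log M$ to the last term. Thus
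$\hat L(\beta)\le-\log\kappa_0(\beta_+)+C+o(1)$, with $C$ independent of $\beta_+$. Since
$\kappa_0$ is unbounded, we can fix $\beta_+$ so that $\hat L(\beta)\le L_0(1)-1$.

\emph{Step 5: localization.} On $[\beta_-,\beta_+]\setminus\B$, we have
$\hat L\le L_0(1)-c$ by \eqref{eq:lip}. On $\B$, Step~1 and \eqref{eq:lip} give
$-C\le\hat L''\le-c$ and $|\hat L'(\beta_S)|\le C\Delta$. With $x=|\beta-\beta_S|$, it
follows that on $\B$,
\[
-C\Delta x-Cx^2\le\hat L(\beta)-\hat L(\beta_S)\le C\Delta x-cx^2 .
\]
Some grid point has $x\le C/m\le C\Delta$. Compare with that point. For a large
constant $C_1$, every grid point with $x\ge C_1\Delta$, inside or outside $\B$, has
normalized weight at most $e^{-M\Delta^2}=e^{-S^{2\eps}}$. Therefore
\[
|\hat\beta-\beta_S|\le C_1\Delta+2M^2e^{-S^{2\eps}}\le C\Delta.
\]
By \eqref{eq:lip}, $|\tilde k-k_S|\le C\Delta$, and so $|\hat k-\tilde k|\le C/M$. The
claim about the weights follows on substituting these bounds in
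\[
\tilde w_j=u\Bigl[1+\frac{\tilde k}{\hat k\hat\beta}
\Bigl\{\Bigl(\frac M{j-1/2}\Bigr)^{\hat k}-1\Bigr\}\Bigr].\qedhere
\]
\end{proof}

On $G$, for $j\le M$, we now have $w_{(j)}\le2d_j=(S/j)^kS^{o(1)}$ and
$r_{(j)}\ge Q(2S^{\eps-1}j)=(S/j)^kS^{-k\eps+o(1)}$. Together with \eqref{eq:f}, this
shows that on $G$,
\begin{equation}\label{eq:dom}
w_s\le\min(S^\eps r_s,S^{k+\eps})\ \text{ for all }s,\qquad
\frac1S\sum_{j\le M}w_{(j)}\le S^{-(1-k)/2+o(1)} .
\end{equation}

\subsection{The Exceptional Event}

The cap does not control moments on $G^c$, since $r_{(1)}$ is heavy tailed. We use the
form of the grid instead.

\begin{lemma}\label{lem:bad}
Assume (A1), (A2) and independent draws. For every $q\ge1$,
\[
\E(w_s^q\1_{G^c}\mid\theta_s)\le e^{-cS^\eps}r_s,\qquad
\E(|\hat I_h|^q\1_{G^c})\le e^{-cS^\eps}\|h\|^q_{L^q(p)} .
\]
\end{lemma}

\begin{proof}
Let $X=1+1/x^*$ and $Y=\prod_{j\le M}(1+r_{(j)})^{1/M}$. At least half of the top $M$
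ratios are at least $u+x^*$, so $u+x^*\le Y^2$.

If $x_1\le24mx^*$, the cap gives $w_{(1)}\le24mY^2$. Otherwise, \eqref{eq:grid} and the
definition of the grid give $1/(24mx^*)\le\hat b\le m/x^*$. In that case
\[
0<\tilde k\le\log(mXY),\qquad\hat\sigma\le24mx^*\tilde k,\qquad
\tilde w_1\le u+\hat\sigma(2M)^{\tilde k+1}\log(2M).
\]
In both cases, $\max_sw_s=w_{(1)}\le(SXY)^{C\log S}$.

Bounding $Y^M$ by a sum over all $M$-subsets of the draws gives
$\E(Y^M\mid\theta_s)\le(2S)^M(1+r_s)$. So
$\E(Y^a\mid\theta_s)\le(2S)^a(1+r_s)$ for $1\le a\le M$.

Next let $n=\lfloor M/4+1/2\rfloor-1$. If $x^*\le x$, then for some $i\ne s$ there are
$n$ further draws, all different from $s$, with ratios in $[r_i,r_i+x]$. By (A2),
$\Pr(x^*\le x\mid\theta_s)\le(CS^2x^\gamma)^n$. Integrating gives
$\E(X^a\mid\theta_s)\le S^{Ca}$ for $1\le a\le\gamma n/2$.

Take $a$ of order $\log S$ and apply the Cauchy--Schwarz inequality twice. For any
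event $F$,
\begin{equation}\label{eq:crude}
\E(w_s^q\1_F\mid\theta_s)\le e^{C\log^2S}(1+r_s)^{1/2}\Pr(F\mid\theta_s)^{1/2}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $V_s<e^{-S^\eps}$, then $r_s\ge e^{cS^\eps}$, and \eqref{eq:crude} suffices.
\item If $V_s\ge e^{-S^\eps}$ and $r_s\ge1/S$, combine \eqref{eq:crude} with the
conditional form of \eqref{eq:G}.
\item If $r_s<1/S$, let $F$ be the event that draw $s$ is smoothed. By (A2),
$\Pr(F\mid\theta_s)\le2^S(Cr_s^\gamma)^{S-M}\le e^{-S}r_s^2$, and we use
\eqref{eq:crude}. Outside $F$ we have $w_s^q=r_s^q\le r_s$, and we use \eqref{eq:G}
conditionally.
\end{itemize}
This proves the first bound. The second follows from
$|\hat I_h|^q\le S^{-1}\sum_sw_s^q|h_s|^q$.
\end{proof}

\section{Proofs of Theorem \ref{thm:cons} and Proposition \ref{prop:free}}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Take $\eps<(1-k)(q-1)/(2q)$.

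(a) By \eqref{eq:G} and the Borel--Cantelli lemma, almost surely $G$ holds for all
large $S$. H\"older's inequality, \eqref{eq:dom} and the ergodic theorem give
\[
\frac1S\sum_{j\le M}w_{(j)}|h_{(j)}|
\le\Bigl(\frac{S^\eps}S\sum_sr_s|h_s|^q\Bigr)^{1/q}
\Bigl(\frac1S\sum_{j\le M}w_{(j)}\Bigr)^{1-1/q}\to0 .
\]
For every $x>0$, the corresponding sum with raw ratios is at most
$tx+S^{-1}\sum_sr_s|h_s|\1\{r_s|h_s|>x\}$. So it also tends to zero. Thus $\hat I_h$ has
the same limit as $S^{-1}\sum_sr_sh_s$, namely $I_h$. Taking $h=1$ handles the
denominator of $\tilde I_h$.

(b) We use the following inequalities for independent copies $\xi_s$ of $\xi$
\citep{Rosenthal}:
\begin{align*}
\E\bigl(\textstyle\sum_s\xi_s\bigr)^q&\le C\{(S\E\xi)^q+S\E\xi^q\}
&&(\xi\ge0,\ q\ge1),\\
\E\bigl|\textstyle\sum_s\xi_s\bigr|^q&\le C\{(S\E\xi^2)^{q/2}+S\E|\xi|^q\}
&&(\E\xi=0,\ q>2).
\end{align*}
For $1<q\le2$, the second holds without its first term \citep{BE}. Put
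\[
X_s=r_sh_s\1\{V_s>2t\},\qquad Y_s=\min(S^\eps r_s,S^{k+\eps})|h_s|\1\{V_s\le2t\},
\]
and let $\bar X$ and $\bar Y$ be their averages. On $G$, we have
$|\hat I_h-\bar X|\le\bar Y$ by \eqref{eq:dom}.

Now $\E X_1\to I_h$, and $\E|X_1|^a\le Cu_S^{a-1}$ for $1\le a\le q$. Since $u_S/S\to0$,
we get $\bar X\to I_h$ in $L^q$. Moreover,
\begin{align*}
\E Y_1&\le CS^\eps\Bigl(\int_0^{2t}Q\Bigr)^{1-1/q}=S^{\eps-(1-k)(q-1)/(2q)+o(1)}\to0,\\
S^{1-q}\E Y_1^q&\le CS^{q\eps-(1-k)(q-1)}\to0 .
\end{align*}
So $\bar Y\to0$ in $L^q$. Lemma~\ref{lem:bad} and \eqref{eq:G} deal with $G^c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
If $\hat k\le k_0$, then
\[
0\le\tilde w_j-u=\hat\sigma\int_1^{M/(j-1/2)}z^{\hat k-1}dz\le\hat\sigma(2M/j)^{k_0}/k_0.
\]
Sum over $j$, and bound $\hat\sigma$ by \eqref{eq:grid}. This gives
\[
\sum_s|w_s-r_s|\le C\log S\sum_{j\le M}r_{(j)}
\le CMS^{1/4}\log S+C\sum_sr_s\log r_s\,\1\{r_s>S^{1/4}\}.
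\]
Since $\E(r\log r)=\mathrm{KL}(p\,\|\,g)<\infty$, the right side is almost surely $o(S)$
by the ergodic theorem. The same theorem gives $S^{-1}\sum_sr_sh_s\to I_h$.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

Let $\delta'=\delta/(2+\delta)$ and $\eps=\delta'/20$. By \eqref{eq:f} and (A1),
$f_S(v)\le C(t/v)^\eps Q(v)$ for $v\le2t$. H\"older's inequality gives
\begin{equation}\label{eq:small}
\E\bigl[\{f_S(V_1)^2+r_1^2\}h_1^2\,\1\{V_1\le2t\}\bigr]\le Ct^{\delta'}\le CS^{-10\eps}.
\end{equation}
Thus $\xi_s=\{f_S(V_s)-r_s\}h_s$ has second moment $o(1)$. Its mean is $I_{h,S}-I_h$,
which therefore tends to zero. The spectral gap gives
$\Var\sum_s\xi_s\le CS\E\xi_1^2=o(S)$. It remains to show that
\begin{equation}\label{eq:goal}
\sum_s|w_s-f_S(V_s)||h_s|=o_p(\sqrt S).
\end{equation}
Work on $G$, where only draws with $V_s\le2t$ contribute. For these, put
$e_j=w_{(j)}/f_S(V_{(j)})-1$.
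\begin{itemize}
\item For $j\le S^{3\eps}$, Lemma~\ref{lem:fit} and \eqref{eq:f} give $|e_j|\le CS^\eps$.
\item For $S^{3\eps}<j\le M$ the cap is inactive, because
$\tilde w_j\le S^{k(1-3\eps)+o(1)}$ and $r_{(1)}\ge S^{k(1-\eps)+o(1)}$. On $(0,v_0]$,
$\log f_S$ is a uniformly Lipschitz function of $\log v$. Hence
$|e_j|\le C(S^\eps/\sqrt j+\Delta\log S)$.
\item For $j>M$, we have $e_j=0$ unless $V_{(M+1)}\le V_{(j)}\le t$. There are at most
$M$ such indices, and each has $|e_j|\le C\Delta$.
\end{itemize}
So $\sum_je_j^2\le CS^{5\eps}$. By the Cauchy--Schwarz inequality and \eqref{eq:small},
the sum in \eqref{eq:goal} is $O_p(S^{5\eps/2}S^{1/2-5\eps})=o_p(\sqrt S)$. \qed

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Take $\eps<(2k-1)/4$. Decrease $v_0$ so that $\E(h^2\mid V=v)\le C$ for $v\le v_0$. Put
\[
h'=h\1\{V\le v_0\},\qquad \bar h(v)=\E(h'\mid V=v),\qquad e(v)=\bar h(v)-\mu.
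\]
The function $\bar e(v)=\sup_{x\le v}|e(x)|$ is bounded and tends to zero as $v\to0$.
Given $V_1,\dots,V_S$, the $h_{(j)}$ are independent, and $h_{(j)}$ has the conditional
law of $h$ given $V=V_{(j)}$. Note also that
$|I_{h,S}-I_h|\le C\int_0^t(f_S+Q)\le Ctu_S\to0$.

\subsection{Reduction to Nonrandom Weights and the Cap}

Let
\[
T=\sum_{j\le M}\min(d_j,r_{(1)})h'_{(j)}-S\int_0^tf_S\bar h .
\]
On $G$, the difference $S(\hat I_h-I_{h,S})-T$ is a sum of three terms. We bound their
$L^2$ norms on $G$. For the last two, we condition on the $V_s$ and use Minkowski's
inequality.
\begin{itemize}
\item The centered sum of the $r_sh_s\1\{V_s>t\}$ has variance at most
\begin{equation}\label{eq:bulk}
S\Bigl\{Q(v_0)\|h\|^2_{L^2(p)}+C\int_t^{v_0}Q^2\Bigr\}=S^{1/2+k+o(1)}.
\end{equation}
\item The ranks between $M$ and $N(t)$ number at most $CM\Delta$, and their ratios are
at most $2u_S$. They contribute at most $CM\Delta u_S$.
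\item Replacing $\tilde w_j$ by $d_j$ contributes at most $CM\Delta u_S\log S$, by
Lemma~\ref{lem:fit} and \eqref{eq:f}.
\end{itemize}
Therefore
\begin{equation}\label{eq:red}
\bigl\|\{S(\hat I_h-I_{h,S})-T\}\1_G\bigr\|_2\le S^{1/4+k/2+\eps+o(1)}=o(A_S).
\end{equation}
Write $T=T_1-T_2+\mu T_3+T_4$, where
\begin{align*}
T_1&=\sum_{j\le M}\min(d_j,r_{(1)})\{h'_{(j)}-\bar h(V_{(j)})\},&
T_2&=\sum_{j\le M}(d_j-r_{(1)})_+\bar h(V_{(j)}),\\
T_3&=\sum_{j\le M}d_j-S\int_0^tf_S,&
T_4&=\sum_{j\le M}d_je(V_{(j)})-S\int_0^tf_Se .
\end{align*}
The terms of $T_1$ are orthogonal. By \eqref{eq:f}, those with $j\ge n$ have a sum of
$L^2$ norm at most $CA_Sn^{-c}$. In particular, $T_1=O_p(A_S)$.

The ratio $T_3/A_S$ is the $M$th partial sum of \eqref{eq:zeta}, with $k_S$ in place
of $k$. Its terms are uniformly $O(j^{-2})$, so $T_3/A_S\to\zeta(k,1/2)$.

\subsection{The Term $T_4$ Is Negligible}

We show that $\|T_4\|_2=o(A_S)$. The inequality of \citet{ES} states that
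$\Var F\le\sum_s\E(F-F_s)^2$ for a function $F$ of independent draws, whenever $F_s$
does not depend on draw $s$. Let $F=\sum_{j\le M}d_je(V_{(j)})$. Let $F_s$ be the same
sum, with the same $d_j$, after draw $s$ is deleted.

If that draw has rank $i>M$, then $F_s=F$. Otherwise, with $d_{M+1}=0$,
\[
|F-F_s|=\Bigl|d_ie(V_{(i)})-\sum_{j=i+1}^{M+1}(d_{j-1}-d_j)e(V_{(j)})\Bigr|
\le2d_i\bar e(V_{(M+1)}).
\]
Since $\sum_id_i^2\le CA_S^2$, we get $\Var T_4=o(A_S^2)$.

For the mean, put $f=f_S\1_{(0,t]}$ and $v_j=(j-1/2)/S$. Then
\[
\E T_4=\E\sum_{j\le S}\{f(v_j)-f(V_{(j)})\}e(V_{(j)}).
\]
The terms with $V_{(j)}>2t$ vanish on $G$. They contribute at most
$C\Pr(G^c)\sum_jd_j=o(1)$. For the others, write $f(v)=\nu([v,t])$, where $\nu$ has
density $k_SA_S(Sx)^{-k_S}/x$ on $(0,t)$ and an atom $u_S$ at $t$. Let
$n(x)=\#\{j:v_j\le x\}$. Both sequences are ordered, so
\[
\sum_j|f(v_j)-f(V_{(j)})|\le\int|n(x)-N(x)|\,\nu(dx).
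\]
We have $\E|n(x)-N(x)|\le3\min(Sx,\sqrt{Sx})$. The integral therefore has mean at most
\[
CA_S\int_0^\infty\min(x,\sqrt x)\,x^{-k_S-1}dx+3u_S\sqrt M\le CA_S ,
\]
where we used $1/2<k<1$. Hence $|\E T_4|\le C\bar e(2t)A_S+o(1)=o(A_S)$.

\subsection{The Two Regimes}

Since $SV_{(1)}\Rightarrow\Gamma$, we have $r_{(1)}/a_S\Rightarrow\Gamma^{-k}$. By (A3), for
each fixed $n$,
\[
(SV_{(1)},h'_{(1)},\dots,h'_{(n)})\Rightarrow(\Gamma,H_1,\dots,H_n).
\]
Also $\E(h'_{(j)})^2\to\E H^2$ for fixed $j$, so these squares are uniformly integrable.

\emph{Part (a).} Here $d_j\le C_1a_S/\sqrt j$ for some $C_1\ge1$. For $j>C_1^2$,
\eqref{eq:Q} shows that $r_{(1)}<d_j$ forces $SV_{(1)}>\sqrt j/C_1$. This event has
probability at most $e^{-\sqrt j/C_1}$. So the terms with $j\ge n$ in $T_2$, like those
in $T_1$, have a sum of norm at most $CA_Sn^{-c}$.

The terms with $j<n$ in $(T_1-T_2)/A_S$ converge jointly, with uniformly integrable
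squares, to
\[
\omega_j(H_j-\mu)-\mu\{(j-\tfrac12)^{-k}-\omega_j\}.
\]
Letting $n\to\infty$ gives $T/A_S\Rightarrow Z_\lambda(H)$, again with uniformly
integrable squares. The limit law follows from \eqref{eq:red}. Under (A2),
Lemma~\ref{lem:bad} shows that $G^c$ contributes $o(1)$ to the scaled second moment.
Hence the first two moments converge.

\emph{Part (b).} Put $J=\lambda_S^{1/k_S}$. Then $J\to\infty$, $J=o(M)$, and
$a_SJ=A_SJ^{1-k_S}$. Thus $T_1$, $T_3$ and $T_4$ are $o_p(a_SJ)$. Uniformly in $j\le M$,
we have $\bar h(V_{(j)})\to\mu$ in probability and
$d_j/a_S=(1+o(1))\{(j-1/2)/J\}^{-k_S}$. By Riemann approximation,
\[
\frac1J\sum_{j\le M}\Bigl(\frac{d_j}{a_S}-y^{-k}\Bigr)_+
\to\int_0^y(x^{-k}-y^{-k})\,dx=\frac k{1-k}\,y^{1-k},
\]
locally uniformly in $y>0$. Taking $y^{-k}=r_{(1)}/a_S$ gives
$T_2/(a_SJ)\Rightarrow\mu k\Gamma^{1-k}/(1-k)$. With \eqref{eq:red}, this completes the
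proof. \qed

\section{Proofs of the Corollaries}

\subsection{Proof of Corollary \ref{cor:normal}}

Suppose that $H$ is bounded and $\lambda<\infty$. Changing the sign of $h$ if needed,
assume $\mu\ge0$. Then $\mu D\le0$. For $z>0$, conditioning on $\Gamma$ gives
\[
\log\E e^{zZ_\lambda(H)}\le C\sum_j\min(zj^{-k},z^2j^{-2k})=O(z^{1/k})=o(z^2)
\qquad(z\to\infty).
\]
So $Z_\lambda(H)$ is not a nondegenerate normal variable. Its variance is
$\Var(H)\E\sum_j\omega_j^2+\mu^2\Var D$. This is positive if $H$ is nonconstant, or if
$\mu\ne0$ and $\lambda>0$. When $\mu\ne0$, the limit in Theorem~\ref{thm:limit}(b) is
nondegenerate and one-sided.

Under the hypotheses of (a), or when $h=1$ and $\lambda_S\not\to0$, some subsequence
therefore has a nondegenerate limit that is not normal. By the convergence of types
theorem, no other normalization gives a standard normal limit.

For the converse in (b), assume $\lambda_S\to0$ and $m/\sqrt M\to\infty$. With
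probability tending to one, the cap is inactive. Let
\[
\Psi_M(\beta,\xi)=1+\frac1\beta\Bigl\{\frac1M\sum_{j\le M}
\Bigl(\frac M{j-1/2}\Bigr)^\xi-1\Bigr\}.
\]
Near $(1,k)$, this converges in $C^1$ to $1+\xi/\{\beta(1-\xi)\}$. Put
$\psi_S=\Psi_M(\beta_S,k_S)$, which tends to $1/(1-k)$. Since
$\hat k-\tilde k=O_p(1/M)$,
\[
\frac{S\hat I_1}{u_S\sqrt M}=X_S+\frac u{u_S}X_S'+o_p(1),
\]
where
\[
X_S=\frac{\sum_{j>M}r_{(j)}+Mu\psi_S}{u_S\sqrt M},\qquad
X_S'=\sqrt M\{\Psi_M(\hat\beta,\tilde k)-\psi_S\}.
\]

\emph{The term $X_S$.} For fixed $C$, the process $N(x)-Sx$ varies by $O_p(M^{1/4})$ on
$|Sx-M|\le C\sqrt M$. This gives the Bahadur relation
$SV_{(M+1)}-M=M-N(t)+o_p(\sqrt M)$. Up to errors $o_p(u_S\sqrt M)$, it follows that
\[
Mu=Mu_S+ku_S\{N(t)-M\},\qquad
\sum_{j>M}r_{(j)}=\sum_sr_s\1\{V_s>t\}+u_S\{N(t)-M\}.
\]
So, up to a nonrandom term and $o_p(1)$,
\[
X_S=\frac1{\sqrt M}\sum_s\Bigl[\frac{r_s}{u_S}\1\{V_s>t\}
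+\frac{\1\{V_s\le t\}}{1-k}\Bigr].
\]
The brackets are independent and uniformly bounded. Karamata's theorem gives
$\int_t^1Q^2\sim tu_S^2/(2k-1)$, so the variance tends to $(2k-1)^{-1}+(1-k)^{-2}$. By
Lindeberg's theorem, $X_S$ has a nondegenerate normal limit after centering.

\emph{The term $X_S'$.} The $U_j=V_{(j)}/V_{(M+1)}$, $j\le M$, form an ordered uniform
sample that is independent of $X_S$. Uniformly in $j$,
\[
\Bigl|z_j-\log\frac{Q(tU_j)}{Q(t)}\Bigr|
=\Bigl|\int_t^{V_{(M+1)}}\{\eta(v)-\eta(vU_j)\}\frac{dv}v\Bigr|=o_p(M^{-1/2}).
\]
Hence $\W(\hat P,P^*)=o_p(M^{-1/2})$, where $P^*$ is the empirical law of $M$ independent
draws from $P_S$, and $P^*$ is independent of $X_S$. The vector
\[
\Xi_S=\sqrt M\,\bigl(\kappa_{P^*}-\kappa_{P_S},\ \kappa'_{P^*}-\kappa'_{P_S}\bigr)(\beta_S)
\]
has a normal limit by Lyapunov's theorem. Here we use that $P_S\to P^k$ and that $P_S$
is stochastically smaller than $P^1$.

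Let $\check\beta$ maximize $\hat L$ on $\B$. Then
$\check\beta-\beta_S=-\hat L'(\beta_S)/\{L_0''(1)+o_p(1)\}$, and
$\hat L'=1/\beta-\hat\kappa'(1+1/\hat\kappa)$. So $\sqrt M(\check\beta-\beta_S)$ is a fixed
linear function of $\Xi_S$, up to $o_p(1)$.

Now use the coordinate $x=\sqrt M(\beta-\check\beta)$. On $\B$, the weight function
$\exp[M\{\hat L(\beta)-\hat L(\check\beta)\}]$ is at most $e^{-cx^2}$ on $G$. It converges
locally uniformly to the even function $\exp\{L_0''(1)x^2/2\}$. The grid spacings in $\B$
are all of order $\sqrt M/m\to0$, and their ratios tend to one on bounded sets of $x$.
By the proof of Lemma~\ref{lem:fit}, grid points outside $\B$ have weight at most
$e^{-cM}$. Riemann approximation therefore gives
$\sqrt M(\hat\beta-\check\beta)=o_p(1)$.

Finally, $\tilde k=\hat\kappa(\hat\beta)$. By the delta method, $X_S'$ is a fixed linear
function of $\Xi_S$ up to $o_p(1)$. Since $\Xi_S$ is independent of $X_S$, the sum has a
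nondegenerate normal limit after centering. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Integrating $\eta$ gives $Q(v)=Kv^{-k}\{1+O(v^\rho)\}$. Lemma~\ref{lem:pop} gives
$|\beta_S-1|+|k_S-k|\le Ct^\rho$. Hence $A_S\sim a_S\sim KS^k$. For $v\le t$ we also get
$|\log\{f_S(v)/Q(v)\}|\le Ct^\rho\{1+\log(t/v)\}$. Therefore
\[
|I_{h,S}-I_h|\le C\int_0^t|f_S-Q|\le Ct^{1-k+\rho}=o(S^{k-1}).
\]
The limit law and the moments now follow from Theorem~\ref{thm:limit}(a).

The left side of \eqref{eq:stud} equals
\[
\frac{\sum_sw_s(h_s-I_h)}{\{\sum_sw_s^2(h_s-\tilde I_h)^2\}^{1/2}} .
\]
By Lemma~\ref{lem:fit}, \eqref{eq:f}, and \eqref{eq:bulk} with $t/2$ in place of $t$,
\[
\E\Bigl\{\1_G\sum_{j\ge n}w_{(j)}^2(1+h_{(j)}^2)\Bigr\}\le A_S^2\{Cn^{-c}+o(1)\}.
\]
The case $n=1$ and Theorem~\ref{thm:cons}(a) show that replacing $\tilde I_h$ by $I_h$
changes the denominator by $o_p(A_S)$. For large $n$, the bound lets us truncate the
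denominator at rank $n$, as Appendix~\ref{app:limit} does for the numerator. After
division by $A_S$, the two therefore converge jointly to $Z_1(H-I_h)$ and
$\{\sum_j\omega_j^2(H_j-I_h)^2\}^{1/2}$. The latter is almost surely positive. \qed

\begin{thebibliography}{99}

\bibitem[de~Haan and Resnick(1998)]{HR}
L.~de Haan and S.~Resnick. On asymptotic normality of the Hill estimator.
\emph{Stochastic Models}, 14:849--866, 1998.

\bibitem[Deligiannidis et~al.(2024)]{DJKW}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch, and G.~Wang. On importance sampling and
independent Metropolis--Hastings with an unbounded weight function.
arXiv:2411.09514, 2024.

\bibitem[Drees et~al.(2004)]{DFH}
H.~Drees, A.~Ferreira, and L.~de Haan. On maximum likelihood estimation of the extreme
value index. \emph{Annals of Applied Probability}, 14:1179--1201, 2004.

\bibitem[Efron and Stein(1981)]{ES}
B.~Efron and C.~Stein. The jackknife estimate of variance.
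\emph{Annals of Statistics}, 9:586--596, 1981.

\bibitem[Griffin(1988)]{Griffin}
P.~S. Griffin. Asymptotic normality of Winsorized means.
\emph{Stochastic Processes and their Applications}, 29:107--127, 1988.

\bibitem[Ionides(2008)]{Ionides}
E.~L. Ionides. Truncated importance sampling.
\emph{Journal of Computational and Graphical Statistics}, 17:295--311, 2008.

\bibitem[Jiang et~al.(2018)]{JSF}
B.~Jiang, Q.~Sun, and J.~Fan. Bernstein's inequalities for general Markov chains.
arXiv:1805.10721, 2018.

\bibitem[Johansson(2003)]{Johansson}
J.~Johansson. Estimating the mean of heavy-tailed distributions.
\emph{Extremes}, 6:91--109, 2003.

\bibitem[LePage et~al.(1981)]{LWZ}
R.~LePage, M.~Woodroofe, and J.~Zinn. Convergence to a stable distribution via order
statistics. \emph{Annals of Probability}, 9:624--632, 1981.

\bibitem[Orenstein(2018)]{Orenstein}
P.~Orenstein. Robust importance sampling with adaptive Winsorization.
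arXiv:1810.11130, 2018.

\bibitem[Peng(2001)]{Peng}
L.~Peng. Estimating the mean of a heavy tailed distribution.
\emph{Statistics \& Probability Letters}, 52:255--264, 2001.

\bibitem[Rosenthal(1970)]{Rosenthal}
H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent
random variables. \emph{Israel Journal of Mathematics}, 8:273--303, 1970.

\bibitem[Smith(1987)]{Smith}
R.~L. Smith. Estimating tails of probability distributions.
\emph{Annals of Statistics}, 15:1174--1207, 1987.

\bibitem[Vehtari and Bockting(2026)]{VB}
A.~Vehtari and F.~Bockting. When can we trust Bayesian cross-validation computation?
Diagnostics and new methods. arXiv:2611.41286, 2026.

\bibitem[Vehtari et~al.(2024)]{PSIS}
A.~Vehtari, D.~Simpson, A.~Gelman, Y.~Yao, and J.~Gabry. Pareto smoothed importance
sampling. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:1507.02646.

\bibitem[von~Bahr and Esseen(1965)]{BE}
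B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of
random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics},
36:299--303, 1965.

\bibitem[Yao and Tikhonov(2026)]{YT}
Y.~Yao and S.~Tikhonov. Post-stratified importance sampling. arXiv:2611.05238, 2026.

\bibitem[Zhang and Stephens(2009)]{ZS}
J.~Zhang and M.~A. Stephens. A new and efficient estimation method for the generalized
Pareto distribution. \emph{Technometrics}, 51:316--325, 2009.

\end{thebibliography}
\end{document}
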